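# Global black box optimization under a minimum principle with unknown scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a monotone random search, **SLRS**, that learns a scaling matrix from exact function values. We analyze it for functions of $n\ge3$ variables that are bounded below and have a Lipschitz continuous gradient.

Suppose that on each band of function values the Laplacian is at most $\kappa$ times the squared gradient norm divided by the optimality gap, apart from an excess that is small in an integral sense. The linear coordinates in which this holds are unknown and may differ from band to band. Then **SLRS** finds the global minimum to accuracy $\varepsilon$, with high probability, using $\widetilde{\mathcal O}(\kappa n^3+\kappa^3Q)$ evaluations. Here $Q$ is an affine invariant bound on slope and Laplacian relative to the volume of the band. For given $\kappa$ and $Q$, the accuracy, the Lipschitz constant and the conditioning enter only through logarithms. Plateaus and exponentially many shallow local minimizers are allowed. On a subclass where the bound is $\widetilde{\mathcal O}(n^4)$, every deterministic method needs at least $2^n-1$ queries, even with derivatives.

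Without this hypothesis, **SLRS** evaluates an $\varepsilon$-stationary point, with high probability, within $\mathcal O(\Lambda F\varepsilon^{-2})+\widetilde{\mathcal O}(n^3G\varepsilon^{-1})$ evaluations for small $\varepsilon$. Here $F$ is the initial gap, and $\Lambda$ and $G$ bound the Laplacian and the gradient in any unknown scaling, in which stationarity is also measured. The constant in the leading term is absolute. In both results the tuning parameters depend only on scalar bounds.

**Keywords** Derivative-free optimization · global optimization · complexity bounds · covariance adaptation · minimum principle

## 1 Introduction

We consider the minimization of a function $f:\mathbb R^n\to\mathbb R$ that is accessible only through its values. The solver **VRBBO** of Kimiaei & Neumaier [12] searches along random lines for a prescribed decrease $\Delta$ and reduces $\Delta$ when it finds none. Its analysis yields a small gradient in a given diagonally scaled norm. In their experiments the solver does more: it estimates a scaling heuristically, and it often finds a global minimizer.

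This leaves two questions. For which nonconvex functions can a monotone random search provably find the global minimum? What does it cost not to know the right scaling? We give a sufficient condition for the first and an upper bound for the second, both derived from one inequality.

### 1.1 Related work

Polynomial complexity with logarithmic dependence on the conditioning is known for approximately convex functions (Belloni et al. [2]) and star-convex functions (Lee & Valiant [13]). Zhang et al. [20] bound hitting times of Langevin dynamics in the presence of shallow local minima, using gradients and a given geometry. Panigrahy et al. [16] use harmonicity to exclude spurious minimizers in a learning problem.

Adapting the covariance of a random search is the principle of CMA-ES [9]. Stich et al. [18] and Ye & Zhang [19] prove rates for related methods on convex problems. Gao et al. [6] compete with the best preconditioner on convex problems, using gradients.

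Several of our ingredients are borrowed:

- Multi-line searches with a decreasing threshold come from [12].
- The matrix update is of natural evolution strategy type; cf. [19].
- The trace minus log-determinant potential is due to Byrd & Nocedal [4]. Its use with one-point estimates follows the barrier approach of Abernethy et al. [1].
- Step lengths spread over many scales appear in Golovin et al. [7], and the probabilistic counting of successes in Gratton et al. [8].
- Our volume condition is modelled on the maximum principle for domains of small measure [3].

### 1.2 Known complexity results

Throughout, $n\ge3$, $|\cdot|$ is the Euclidean norm, and $t_+:=\max(t,0)$.

**Assumptions.** We always assume:

(A1) The gradient $g$ of $f$ is Lipschitz continuous with constant $L$ in the Euclidean norm.

(A2) $\widehat f:=\inf f$ is finite, and $F:=f(x^0)-\widehat f>0$ at the starting point $x^0$.

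We call $f(x)-\widehat f$ the **gap** at $x$. By (A1), the Hessian $H$ exists almost everywhere (a.e.). A **scaling** is a positive definite matrix $P$. In the coordinates $w=P^{-1/2}x$, the gradient norm and the Laplacian of $f$ are
$$\|g\|_P:=\sqrt{g^TPg}\qquad\text{and}\qquad\operatorname{tr}(PH).$$

Table 1 lists bounds for reaching a gradient norm of at most $\varepsilon$. The earlier ones refer to a given norm, and a linear change of variables can make their constants arbitrarily large.

| reference | curvature assumption | scaling | evaluations |
|---|---|---|---|
| [8,12] | Lipschitz gradient | given | $\mathcal O(n\varepsilon^{-2})$ |
| [21] | nuclear norm of $H$ at most $\Lambda$ | given | $\mathcal O(\Lambda F\varepsilon^{-2})$ |
| [17] | positive eigenvalues of $H$ sum to at most $\Lambda$, with $\Lambda\ge L$ | given | $\mathcal O(\Lambda F\varepsilon^{-2})$ |
| Theorem 3 | $\operatorname{tr}(PH)\le\Lambda$ | unknown | $\mathcal O(\Lambda F\varepsilon^{-2})+\widetilde{\mathcal O}(n^3G\varepsilon^{-1})$ |

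Table 1: Randomized bounds for a fixed success probability. $G$ bounds the scaled gradient norm.

In the classes of [8,12,17], randomization saves at most a factor of order $n$. Much stronger separations are known for nonsmooth problems [11].

### 1.3 Our contribution

For $v>0$ and measurable $b\ge0$, put
$$\mathcal A_v:=\{y\mid v/2\le f(y)-\widehat f\le2v\},\qquad [b]:=\int_0^\infty\operatorname{vol}\{b>t\}^{2/n}\,dt .$$
Let $0<\varepsilon\le F$, $\kappa\ge3$ and $Q\ge1$. Our global result uses the following assumption.

(A3) For each $v\in[\varepsilon,F]$ there is a scaling $P_v$ with $\det P_v\ge\operatorname{vol}(\mathcal A_v)^2$ such that
$$\|g\|_{P_v}^2\le Qv^2,\qquad\operatorname{tr}(P_vH)\le\kappa Qv\qquad\text{a.e. on }\mathcal A_v,$$
and the **excess** $b_v:=\big(\operatorname{tr}(P_vH)-\kappa\|g\|_{P_v}^2/v\big)_+\mathbf 1_{\mathcal A_v}$ satisfies
$$[b_v]\le\frac{v}{400\kappa}(\det P_v)^{1/n}.$$

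If $b_v=0$, then $\exp(-\kappa f/v)$ is subharmonic inside $\mathcal A_v$ in the scaled coordinates, so $f$ obeys a minimum principle there. A small excess permits shallow local minimizers. Neither a large gradient nor negative curvature is required anywhere. Invertible affine changes of variables preserve $\kappa$ and $Q$.

**Global minimization.** Under (A3), our scale-learning random search **SLRS** reaches gap $\varepsilon$ with high probability in $\widetilde{\mathcal O}(\kappa n^3+\kappa^3Q)$ evaluations, without knowing the $P_v$ (Theorem 4).

**An exponential advantage of randomization.** For $\kappa=n$, $Q=\mathcal O(1)$, $L=\mathcal O(n)$, $F=1$ and a known scaling, deterministic methods need $2^n-1$ queries merely to halve the gap (Theorem 5).

**No loss in the leading term.** Without (A3), an unknown scaling adds only a term of lower order in $\varepsilon^{-1}$ to the cost of evaluating a stationary point (Theorem 3). In particular, as $\varepsilon\to0$, the $\mathcal O(n\varepsilon^{-2})$ bound of [12] extends to every unknown norm, Euclidean or not (Corollary 1).

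All results assume exact arithmetic and tuning parameters chosen from scalar bounds, as specified in the theorems.

## 2 A line search that learns the scaling

The tuning parameter $M\ge1$ caps the influence of large gains, and $\ell\ge1$ is the logarithm of the range of step lengths. We assume throughout that
$$e^\ell\ge10^7n^4\ell^4M,\qquad e^{\ell/2}\ge LF.\tag{1}$$
A scaling is **in range** if its eigenvalues lie in $[e^{-\ell/2},e^{\ell/2}]$. For a threshold $\Delta>0$, put
$$Z:=4(n+\ell),\qquad h:=\frac1{100\ell^2Z^2M},\qquad\gamma:=\frac h{100n},\qquad B_0:=e^{-\ell/2}\Delta^{-2}I,$$
$$T_0:=\lceil2n\ell/h\rceil=\mathcal O\big(n(n+\ell)^2\ell^3M\big).\tag{2}$$

### 2.1 Weighting a trial point

Let $\psi$ be the continuously differentiable, piecewise quadratic function that vanishes on $(-\infty,-1]$ and has
$$\psi''=\tfrac12\ \text{ on }(-1,1),\qquad\psi''=-1/M\ \text{ on }(M,2M),\qquad\psi''=0\ \text{ elsewhere}.$$
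Then $0\le\psi'\le1$ and $0\le\psi\le3M/2$. On $[-1,1]$ we have $\psi(r)=(1+r)^2/4\le\psi'(r)$, and on $[1,M]$ we have $\psi(r)=r$.

Given the current best point $x$, we define the **relative gain**, the **capped gain** and the **weight** of a point $y$ by
$$r(y):=\frac{f(x)-f(y)}\Delta,\qquad\rho(y):=\min(r(y)_+,M),\qquad u(y):=\psi(r(y)).$$
They satisfy
$$u\le\tfrac14+\tfrac32\rho\ \text{ everywhere},\qquad u\le\tfrac32\rho\ \text{ where }r\ge1.\tag{3}$$
Since $|g|^2\le2L(f-\widehat f)$, the gradient $g$ is bounded on the support of $u$. Hence $\nabla u$ is bounded and Lipschitz continuous, with
$$\nabla^2u=\psi''(r)\,gg^T/\Delta^2-\psi'(r)\,H/\Delta\quad\text{a.e.}\tag{4}$$
The values of $\psi''$ at its jumps do not matter, because $g=0$ a.e. on each set $\{f=\text{const}\}$.

### 2.2 Random search directions

> **Algorithm 1 lineStep**
>
> **Input.** The best point $x$ and its value, the threshold $\Delta$, and a matrix $B\succeq\gamma B_0$.
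>
> 1. Draw independently $z\sim N(0,I)$, $\xi$ exponential with mean 1, and $\omega$ uniform in $[0,1]$.
> 2. Put $p:=\sqrt\xi\,B^{-1/2}z$. Evaluate $f$ at $y:=x+p$ and $y':=x+e^{-\ell\omega}p$.
> 3. Put $Y:=\gamma I+h\ell\,u(y')\big(\mathbf 1_{|z|^2\le Z}\,zz^T-I\big)$.
> 4. Return $B^+:=B^{1/2}(I-Y)B^{1/2}+\gamma B_0$ and a best point $x^+$ among $x,y,y'$.

The spectral norm of $Y$ is at most $\gamma+\frac32h\ell MZ\le\frac12$, so $B^+\succeq\gamma B_0$.

The update estimates an averaged Hessian of $u$. To express this, put $\tau_0:=e^{-2\ell}$ and
$$y_\tau:=x+\sqrt\tau B^{-1/2}z,\qquad w(\tau):=e^{-\tau}-e^{-\tau/\tau_0},\qquad D:=\frac12\int_0^\infty w(\tau)\,\mathbf E\nabla^2u(y_\tau)\,d\tau .$$
The point $y'':=x+e^{-\ell}p$ is used only in the analysis.

**Proposition 1** *In* **lineStep***:*

*(i) $\ell\,\mathbf E\big(u(y')(zz^T-I)\big)=B^{-1/2}DB^{-1/2}$.*

*(ii) $\operatorname{tr}(DB^{-1})=\mathbf Eu(y)-\mathbf Eu(y'')$.*

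*(iii) If $\Delta\le F$, then $(1-\tau_0)\mathbf Eu(y'')\ge\frac1{10}$.*

*(iv) $\mathbf Eb(y)\le\frac12[b](\det B)^{1/n}$ for every measurable $b\ge0$.*

*Proof* (i) Two Gaussian integrations by parts give
$$\mathbf E\big(u(y_\tau)(zz^T-I)\big)=\tau B^{-1/2}\,\mathbf E\nabla^2u(y_\tau)\,B^{-1/2}.$$
We have $y'=y_\tau$ for $\tau=\xi e^{-2\ell\omega}$. This variable is independent of $z$ and has the density
$$\int_0^1e^{2\ell\omega}\exp(-\tau e^{2\ell\omega})\,d\omega=\frac{w(\tau)}{2\ell\tau}.$$
Integrating against this density gives (i).

(ii) The function $\mu(\tau):=\mathbf Eu(y_\tau)$ satisfies $\mu'(\tau)=\frac12\operatorname{tr}(B^{-1}\mathbf E\nabla^2u(y_\tau))$. Since $w$ vanishes at $0$ and $\infty$,
$$\operatorname{tr}(DB^{-1})=\int_0^\infty w\mu'\,d\tau=\int_0^\infty\big(e^{-\tau}-\tau_0^{-1}e^{-\tau/\tau_0}\big)\mu\,d\tau=\mathbf Eu(y)-\mathbf Eu(y'').$$

(iii) Put $\bar p:=e^{-\ell}p$. By (A1), one of the points $x\pm\bar p$ has $r\ge-L|\bar p|^2/(2\Delta)$. We have $\psi(-t)\ge\frac14-\frac t2$ for $t\ge0$, and $\bar p$ is symmetrically distributed. Hence
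$$\mathbf Eu(y'')\ge\tfrac18\big(1-L\,\mathbf E|\bar p|^2/\Delta\big).$$
From $B\succeq\gamma B_0$, $Z\le8n\ell$ and (1),
$$\frac{L\,\mathbf E|\bar p|^2}\Delta=\frac{Le^{-2\ell}\operatorname{tr}B^{-1}}\Delta\le\frac{L\Delta\,e^{-3\ell/2}n}\gamma\le10^4n^2\ell^2Z^2Me^{-\ell}\le0.064 .$$
As $\tau_0\le10^{-14}$, (iii) follows.

(iv) For a set $\mathcal B$ of finite volume, put $\beta:=\operatorname{vol}(\mathcal B)^{2/n}(\det B)^{1/n}/(2\pi)$. Bounding the Gaussian density by its maximum gives
$$\Pr(y\in\mathcal B)\le\int_0^\infty\min\big(1,(\beta/\tau)^{n/2}\big)\,d\tau=\frac{n\beta}{n-2}\le3\beta .$$
Apply this to $\mathcal B=\{b>t\}$ and integrate over $t$. $\square$

### 2.3 Certificates for descent

Fix a measurable **target set** $\mathcal X$ and a number $K\ge1$. For a scaling $S$, write
$$q:=g^TSg,\qquad\lambda:=\Delta\operatorname{tr}(SH).$$
We call $S$ a **$K$-certificate** for $\Delta$ on a measurable set $\mathcal A$ if

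(C1) $S$ is in range;

(C2) $q\le KM^2$ and $\lambda\le K$ a.e. on $\mathcal A$;

(C3) the defect $d:=(1+\lambda/2-q/4)_+\mathbf 1_{\mathcal A\setminus\mathcal X}$ satisfies $[d]\le\frac1{100}\Delta^2(\det S)^{1/n}$.

The algorithm knows neither $S$ nor $\mathcal X$. We compare $B^{-1}$ with $\Sigma:=\Delta^2S$ through the potential
$$V(B):=\operatorname{tr}(B\Sigma)-\log\det(B\Sigma)\ge0 .$$
By (C1), the eigenvalues of $B_0\Sigma$ lie in $[e^{-\ell},1]$, so
$$V(B_0)\le2n\ell\le hT_0.\tag{5}$$

The next result is the central estimate. On average, a step gains function value, hits the target, or reduces $V$.

**Proposition 2** *Let $\Delta\le F$, and let $S$ be a $K$-certificate for $\Delta$ on a set containing $\{-1\le r\le2M\}$. Then*
$$\mathbf EV(B^+)-V(B)\le h\Big(-\frac1{15}+3K\,\mathbf E\rho(x^+)+3K\Pr(y\in\mathcal X)\Big).\tag{6}$$

*Proof* **Step 1.** Put $\zeta:=\frac52K\rho+\frac32K\mathbf 1_{\mathcal X}+d\ge0$. By (4), $\frac12\operatorname{tr}(\Sigma\nabla^2u)=\frac12(\psi''q-\psi'\lambda)$ a.e. We claim that
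$$\tfrac12\operatorname{tr}(\Sigma\nabla^2u)\ge u-\zeta\quad\text{a.e.}\tag{7}$$

Case 1: $r\le-1$. The left side and $u$ both vanish.

Case 2: $-1<r<1$. The left side is at least
$$\psi'\cdot(q/4-\lambda/2)\ge\psi'-(1+\lambda/2-q/4)_+ .$$
Here $\psi'\ge u$. The subtracted term equals $d$ outside $\mathcal X$ and is at most $1+K/2\le\frac32K$ on $\mathcal X$.

Case 3: $r\ge1$. The left side vanishes for $r>2M$. Otherwise, by (C2), it is at least $-\frac12KM\mathbf 1_{r\ge M}-\frac12K$. In both situations it is at least $-K\rho$. By (3), $u-\frac52K\rho\le-K\rho$.

This proves (7). Take expectations at $y_\tau$ and integrate against $w$. Since $0\le w(\tau)\le e^{-\tau}$,
$$\operatorname{tr}(D\Sigma)\ge\mathbf Eu(y)-\tau_0\mathbf Eu(y'')-\mathbf E\zeta(y).$$
By Proposition 1(ii) and (iii),
$$\operatorname{tr}\big(D(\Sigma-B^{-1})\big)\ge\tfrac1{10}-\mathbf E\zeta(y).\tag{8}$$

**Step 2.** We bound the first two moments of $Y$. The chi-square moment generating function gives
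$$\mathbf E\big(|z|^2\mathbf 1_{|z|^2>Z}\big)\le e^{-Z/4}\,\mathbf E\big(|z|^2e^{|z|^2/4}\big)=n2^{n/2+1}e^{-n-\ell}\le2e^{-\ell}.$$
Using $u\le3M/2$, rotational symmetry and (1), we obtain
$$0\preceq h\ell\,\mathbf E\big(u(y')\mathbf 1_{|z|^2>Z}\,zz^T\big)\preceq\frac{3h\ell Me^{-\ell}}nI\preceq\frac\gamma2I .$$
Proposition 1(i) therefore gives
$$\tfrac\gamma2I\preceq\mathbf EY-hB^{-1/2}DB^{-1/2}\preceq\gamma I.\tag{9}$$
The Frobenius norm of $\mathbf 1_{|z|^2\le Z}\,zz^T-I$ is at most $Z$. By (3), $u^2\le\frac{3M}2(\frac14+\frac32\rho)$. Hence
$$\operatorname{tr}Y^2\le2n\gamma^2+2h^2\ell^2Z^2u(y')^2\le h\big(0.01+0.05\rho(y')\big).\tag{10}$$

**Step 3.** Put $W:=B^{1/2}\Sigma B^{1/2}$. We use $\det B^+\ge\det B\det(I-Y)$, $\operatorname{tr}(B_0\Sigma)\le n$, and $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$. These give
$$V(B^+)-V(B)\le-\operatorname{tr}(YW)+\gamma n+\operatorname{tr}Y+\operatorname{tr}Y^2 .$$
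Take expectations and insert (8)–(10) and $\gamma n=h/100$:
$$\mathbf EV(B^+)-V(B)\le h\big(-0.07+\mathbf E\zeta(y)+0.05\,\mathbf E\rho(y')\big)-\tfrac\gamma2\operatorname{tr}W .$$
The last term absorbs the defect. Indeed, Proposition 1(iv), (C3) and the arithmetic–geometric mean inequality give
$$h\,\mathbf Ed(y)\le\frac h{200}(\det W)^{1/n}\le\frac h{200n}\operatorname{tr}W=\frac\gamma2\operatorname{tr}W .$$
Since $\rho(y)$ and $\rho(y')$ are at most $\rho(x^+)$, (6) follows. $\square$

### 2.4 A multi-line search

Two further tuning parameters are the required relative gain $m\ge1$ and the maximal number $T$ of lines.

> **Algorithm 2 MLS-scaled**
>
> **Input.** The best point $x$ and its value, and the threshold $\Delta$.
>
> 1. Set $B:=B_0$.
> 2. Repeatedly replace $(x,B)$ by the output of **lineStep**.
> 3. Stop with *success* once $f$ has decreased by at least $m\Delta$ in total. Otherwise stop with *failure* after $T$ calls.

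**Theorem 1** *Let* **MLS-scaled** *start at $x$ with $\Delta\le F$. Suppose that there is a $K$-certificate for $\Delta$ on*
$$\mathcal A(x,\Delta):=\{y\mid f(x)-(m+2M)\Delta\le f(y)\le f(x)+\Delta\},$$
*and that*
$$T\ge60\big(T_0+3K(m+M+1)\big).\tag{11}$$
*Then, with probability at least $\frac34$, the search succeeds or evaluates a point of $\mathcal X$.*

*Proof* Let $\sigma\le T$ be the number of calls to **lineStep** until the search stops or first evaluates a point of $\mathcal X$. Before each of these calls the total decrease is below $m\Delta$, so Proposition 2 applies conditionally on the past. The capped gains $\rho(x^+)$ of these calls sum to at most $m+M$, and $y\in\mathcal X$ occurs at most once.

Sum (6) up to the stopping time $\sigma$. With $V\ge0$ and (5), this gives
$$\tfrac1{15}\mathbf E\sigma\le T_0+3K(m+M+1).$$
If the search fails without evaluating a point of $\mathcal X$, then $\sigma=T$. By Markov's inequality and (11), this has probability at most $\frac14$. $\square$

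## 3 A randomized descent algorithm

The threshold is halved when the failures outnumber the successes by a given integer $R\ge1$.

> **Algorithm 3 SLRS**, scale-learning random search
>
> **Input.** The starting point $x^0$.
>
> **Tuning parameters.** $\ell$, $M$, $m$, $T$, $R$, $\Delta_{\max}$.
>
> 1. Evaluate $f(x^0)$. Set $x:=x^0$ and $\Delta:=\Delta_{\max}$.
> 2. Set $c:=R$.
> 3. While $c>0$, update $x$ by **MLS-scaled**. Add 1 to $c$ after a success and subtract 1 after a failure.
> 4. Halve $\Delta$ and go to step 2.

We call one execution of steps 2 and 3 a **stage**. The algorithm runs until the user's budget is exhausted.

**Theorem 2** *Let $\delta:[0,F]\to(0,F]$ be nondecreasing with $\delta(F)\le\Delta_{\max}$, and let (11) hold. Suppose that for every $x\notin\mathcal X$ with gap $v\le F$ and every $\Delta\in(\delta(v)/2,\delta(v)]$ there is a $K$-certificate for $\Delta$ on $\mathcal A(x,\Delta)$. Let $0<\eta<1$ and*
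$$J:=1+\big\lceil\log_2(\Delta_{\max}/\delta(0))\big\rceil,\qquad R\ge\log_3(J/\eta).\tag{12}$$
*Then, with probability at least $1-\eta$,* **SLRS** *evaluates a point of $\mathcal X$ within*
$$1+\frac{8T}m\int_0^F\frac{dv}{\delta(v)}+2TJR\tag{13}$$
*function evaluations.*

*Proof* Let $v$ denote the current gap, which never increases. Each stage is finite by (A2). Call a stage *bad* if it starts with $\Delta>\delta(v)/2$, ends with $\Delta\le\delta(v)$, and no point of $\mathcal X$ has been evaluated by its end.

Consider a stage that starts with $\Delta>\delta(v)/2$. Between calls to **MLS-scaled**, put $\Xi:=3^{-c}$ if $\Delta\le\delta(v)$ and no point of $\mathcal X$ has been evaluated. Otherwise put $\Xi:=0$; it then stays zero.

While $\Xi>0$, Theorem 1 applies. So the next value is at most $\Xi/3$ with probability at least $\frac34$, and it is always at most $3\Xi$. Thus $\Xi$ is a nonnegative supermartingale with initial value at most $3^{-R}$. In a bad stage it reaches 1, which has probability at most $3^{-R}$. By (12), with probability at least $1-\eta$ none of the first $J$ stages is bad. Assume this from now on.

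The inequality $\Delta>\delta(v)/2$ holds initially and persists within a stage. If one of the first $J$ stages ends before $\mathcal X$ is hit, it ends with $\Delta>\delta(v)$, so the inequality survives the halving. Stage $J$ has $\Delta\le\delta(0)$ and therefore cannot end before $\mathcal X$ is hit.

Now count the calls to **MLS-scaled** that begin before $\mathcal X$ is hit. A successful call reduces the gap from $v$ to some $v'\le v-m\delta(v)/2$. Since $\delta$ is nondecreasing, $\int_{v'}^vdt/\delta(t)\ge m/2$. Hence there are at most $\frac2m\int_0^Fdv/\delta(v)$ successes. The number of failures exceeds that of the successes by at most $JR$. Each call costs at most $2T$ evaluations, which gives (13). $\square$

## 4 Complexity analysis of SLRS

Below, $\mathcal O$ hides only absolute constants, and $\widetilde{\mathcal O}$ also hides polynomials in $\ell$, $J$ and $R$. These three numbers can be taken logarithmic in $n$, $\eta^{-1}$, $\Delta_{\max}$, the problem constants, $\varepsilon^{\pm1}$, and the extreme eigenvalues of the scalings and their inverses.

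### 4.1 The general (nonconvex) case

Let $\mathcal L:=\{y\mid f(y)\le\widehat f+2F\}$.

**Theorem 3** *Assume (A1), (A2) and (1). Let $P$ be any scaling with*
$$\operatorname{tr}(PH)\le\Lambda,\qquad\|g\|_P\le G\qquad\text{a.e. on }\mathcal L,$$
*where $\Lambda>0$. Let $0<\varepsilon\le\min(G,2\sqrt{\Lambda F})$, and suppose that $8P/\varepsilon^2$ is in range. Put $\delta:\equiv\varepsilon^2/(4\Lambda)$ and choose*
$$M\ge G/\varepsilon,\qquad m=T_0,\qquad T=1600T_0,\qquad\Delta_{\max}\ge\delta,$$
*and $R$ as in (12). Then, with probability at least $1-\eta$,* **SLRS** *evaluates a point $y\in\mathcal L$ with $\|g(y)\|_P\le\varepsilon$ within*
$$1+51200\,\frac{\Lambda F}{\varepsilon^2}+3200\,T_0JR=\mathcal O\Big(\frac{\Lambda F}{\varepsilon^2}\Big)+\widetilde{\mathcal O}(n^3M)$$
*function evaluations.*

*Proof* Take $\mathcal X:=\{y\in\mathcal L\mid\|g(y)\|_P\le\varepsilon\}$ and $S:=8P/\varepsilon^2$. If $f(x)\le f(x^0)$ and $\Delta\le\delta\le F$, then $\mathcal A(x,\Delta)\subseteq\mathcal L$.

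On $\mathcal L$ we have $q\le8M^2$ and $\lambda\le2$ a.e. On $\mathcal L\setminus\mathcal X$ we also have $q\ge8$, so $d=0$ a.e. Thus $S$ is an 8-certificate. Since $24(M+1)\le T_0$, (11) holds. Theorem 2 and (2) give the bound. $\square$

As in [12], the algorithm does not identify $y$, but its best value is at most $f(y)$.

The leading term is optimal up to logarithmic factors. For $L=F=1$, $n\ge6$ and small $\varepsilon$, Ou et al. [15, Theorem 4 and the subsequent lemma] show that randomized methods need $\varepsilon^{-2}/\operatorname{polylog}(\varepsilon^{-1})$ queries, even with gradients. Their functions depend on six variables, so one may take $P=I$ and $\Lambda=6$.

**Corollary 1** *Assume (A1) and (A2). Let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$, such that*
$$f(x+p)\le f(x)+g(x)^Tp+\tfrac12L_*\|p\|^2\quad\text{for all }x,p.$$
*Let $N:=nL_*F/\varepsilon^2\ge1$. There is a scaling $P$, depending only on the norm, for which Theorem 3 applies with $\Lambda=nL_*$ and $M=2\sqrt N$. With the parameters required there,* **SLRS** *evaluates a point with $\|g\|_*\le\varepsilon$, with probability at least $1-\eta$, within $\mathcal O(N)+\widetilde{\mathcal O}(n^3\sqrt N)$ evaluations.*

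*Proof* Let $\{p\mid p^TP^{-1}p\le1\}$ be the ellipsoid of least volume containing the unit ball. By John's theorem [10], $P=\sum_ic_ip_ip_i^T$ with $\|p_i\|=1$, $c_i>0$ and $\sum_ic_i=n$. The inclusion and this decomposition give
$$\|g\|_*\le\|g\|_P\le\sqrt n\,\|g\|_*,\qquad\operatorname{tr}(PH)=\sum_ic_i\,p_i^THp_i\le nL_* .$$
Minimizing the assumed upper bound over $p$ gives $\|g\|_*^2\le2L_*(f-\widehat f)\le4L_*F$ on $\mathcal L$. So we may take $G=2\sqrt{nL_*F}=2\varepsilon\sqrt N$. $\square$

### 4.2 Global minimization

**Theorem 4** *Assume (A1)–(A3), and let (1) hold with $M=1$. Suppose that $aP_v/v^2$ is in range for all $v\in[\varepsilon,F]$ and $a\in[800\kappa^2,3200\kappa^2]$. Put $K:=3200\kappa^2Q$ and $\delta(v):=\max(v,\varepsilon)/(2\kappa)$. Choose*
$$M=m=1,\qquad T\ge60(T_0+9K),\qquad\Delta_{\max}\ge\delta(F),$$
*and $R$ as in (12). Then, with probability at least $1-\eta$, the best point of* **SLRS** *satisfies $f(x)\le\widehat f+\varepsilon$ after*
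$$1+16\kappa T\big(1+\log(F/\varepsilon)\big)+2TJR$$
*function evaluations. For the least admissible $T$, this is $\widetilde{\mathcal O}(\kappa n^3+\kappa^3Q)$.*

*Proof* Take $\mathcal X:=\{f\le\widehat f+\varepsilon\}$. Let $x$ have gap $v\in(\varepsilon,F]$, and let $v/(4\kappa)<\Delta\le v/(2\kappa)$. Since $3\Delta\le v/2$, we have $\mathcal A(x,\Delta)\subseteq\mathcal A_v$. We show that $S:=200P_v/\Delta^2$ is a $K$-certificate.

(C1) holds by assumption. By (A3), $q\le3200\kappa^2Q$ and $\lambda\le800\kappa^2Q$ a.e. on $\mathcal A_v$, which gives (C2). Since $1/(2\Delta)\ge\kappa/v$, on $\mathcal A_v$ we have
$$\frac\lambda2-\frac q4=\frac{100}\Delta\Big(\operatorname{tr}(P_vH)-\frac{\|g\|_{P_v}^2}{2\Delta}\Big)\le\frac{100}\Delta b_v .$$
Hence $d\le\mathbf 1_{\mathcal A_v}+100b_v/\Delta$. Splitting the integral that defines $[d]$ at $t=1$ gives
$$[d]\le\operatorname{vol}(\mathcal A_v)^{2/n}+\frac{100}\Delta[b_v]\le2(\det P_v)^{1/n}=\frac{\Delta^2(\det S)^{1/n}}{100}.$$
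This is (C3). Now apply Theorem 2, with $\int_0^Fdv/\delta(v)=2\kappa(1+\log(F/\varepsilon))$. $\square$

## 5 A lower bound for deterministic methods

We use a resisting oracle [14] and an observation familiar from Elekes [5]: a union of $2^n$ equal balls has at most the volume of one ball of twice the radius.

### 5.1 A smoothed squared distance

Let $z_1,\dots,z_k$ be distinct points, $1\le k\le2^n$. With $\nu:=n-2$, put
$$\Phi(x):=\sum_j|x-z_j|^{-\nu},\qquad s:=\Phi^{-2/\nu},\qquad s(z_j):=0 .$$
Let $c_0:=512\pi e$.

**Proposition 3** *The gradient of $s$ is Lipschitz continuous with constant $4n$. Moreover,*
$$s(x)\le\min_j|x-z_j|^2,\qquad|\nabla s|^2\le4s,\qquad\operatorname{vol}\{s\le t\}^{2/n}\le c_0t/n,$$
*and $\operatorname{tr}\nabla^2s=n|\nabla s|^2/(2s)$ away from the $z_j$.*

*Proof* The first inequality is immediate. Since $\sum_j|x-z_j|^{-\nu-i}\le\Phi^{1+i/\nu}$ for $i=1,2$, we have
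$$|\nabla\Phi|\le\nu\Phi^{1+1/\nu},\qquad\|\nabla^2\Phi\|_2\le\nu(\nu+1)\Phi^{1+2/\nu}.$$
Away from the $z_j$, the chain rule gives $|\nabla s|\le2\sqrt s$ and $\|\nabla^2s\|_2\le4\nu+6\le4n$. At each $z_j$ the gradient vanishes and is continuous, so the Lipschitz bound holds globally. The trace identity follows from the chain rule because $\Phi$ is harmonic.

If $s(x)\le t$, then $|x-z_j|\le k^{1/\nu}\sqrt t$ for some $j$. The unit ball has $\operatorname{vol}^{2/n}\le2\pi e/n$. Hence
$$\operatorname{vol}\{s\le t\}^{2/n}\le k^{2/n+2/\nu}\,\frac{2\pi e\,t}n\le2^8\,\frac{2\pi e\,t}n.\qquad\square$$

In particular, $f=s$ satisfies (A3) for every $\varepsilon\in(0,F]$, with $\kappa=n$, $Q=6c_0$, $P_v=(2c_0v/n)I$ and $b_v=0$. The same $\kappa$ and $Q$ serve for its composition with any invertible affine map.

### 5.2 The hard functions

**Theorem 5** *Consider a deterministic algorithm that starts at $x^0$, makes at most $2^n-2$ queries, and returns a point. Each query may reveal $f$ on the whole unit ball around the query point. Then there is a function satisfying (A1)–(A3) with*
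$$L=20n,\quad F=1,\quad\varepsilon=\tfrac12,\quad\kappa=n,\quad Q=640c_0,\quad P_v=2c_0I,\quad b_v=0,$$
*whose gap equals 1 at every query point and at the returned point.*

*On all functions with these parameters,* **SLRS** *reaches gap $\frac12$ with probability at least $0.99$ in $\mathcal O(n^4\log^3n)$ evaluations.*

*Proof* Answer every query as if $f\equiv1$. Let $z_1,\dots,z_k$ be the distinct points among $x^0$, the queries and the output. Define $f:=\phi(s)$, where
$$\phi(t):=\begin{cases}1&\text{if }0\le t\le1,\\ 1-\frac12(t-1)^2&\text{if }1\le t\le2,\\ \frac12(t-3)^2&\text{if }2\le t\le6,\\ \frac92+3(t-6)&\text{if }t\ge6.\end{cases}$$
By Proposition 3, $f=1$ on the unit ball around each $z_j$, so all answers were correct. Since $s$ is continuous and unbounded, it takes the value 3. Thus $\widehat f=0$ and $F=1$. From
$$H=\phi'\nabla^2s+\phi''\nabla s\nabla s^T$$
we get $\|H\|_2\le12n+24\le20n$ a.e.

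Let $v\in[\frac12,1]$. On $\mathcal A_v$ we have $s\le5$ and $|\phi'|\le2$. Therefore
$$\operatorname{vol}(\mathcal A_v)^{2/n}\le5c_0/n\le2c_0,\qquad\|g\|_{P_v}^2\le2c_0\cdot80\le Qv^2 .$$
Moreover,
$$\operatorname{tr}H=\Big(\phi''+\frac{n\phi'}{2s}\Big)|\nabla s|^2\quad\text{a.e.}$$
This is nonpositive where $s<2$. On the part of $\mathcal A_v$ where $s\ge2$, it is at most $(1+n/5)|\nabla s|^2$, and there $|g|^2=2f|\nabla s|^2\ge v|\nabla s|^2$. In both cases $\operatorname{tr}H\le n|g|^2/v$. Hence $b_v=0$ and $\operatorname{tr}(P_vH)\le\kappa Qv$ a.e., which proves (A3).

The last assertion is Theorem 4 with $\Delta_{\max}=1$ and $\ell=\mathcal O(\log n)$. $\square$

### 5.3 Spurious local minimizers

Assumption (A3) admits exponentially many strict nonglobal minimizers. In the construction above, take $2^n$ points at mutual distance at least 2, with $x^0=z_1$. Replace $f$ by
$$f-\theta\sum_j(1-|x-z_j|^2)_+^2,\qquad\theta:=10^{-6}/n .$$
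Every $z_j$ is now a strict local minimizer with value $1-\theta$, while $\widehat f=0$.

The function has changed only on the unit balls, where $|g|\le4\theta$ and $\operatorname{tr}H\le4n\theta$. The volume and pointwise bounds in (A3) therefore persist. The union of the balls has $\operatorname{vol}^{2/n}\le8\pi e/n$, so
$$\frac{[b_v]}{(\det P_v)^{1/n}}\le32\pi e\,\theta\le\frac1{800n}\le\frac v{400\kappa}\qquad\text{for }v\ge\tfrac12 .$$
By Theorem 4, **SLRS** started at this spurious minimizer reaches gap $\frac12$ with high probability in $\widetilde{\mathcal O}(n^4)$ evaluations.

## 6 Conclusion

Under the approximate minimum principle (A3), a monotone random search finds the global minimum with a number of evaluations polynomial in $n$, $\kappa$ and $Q$, and polylogarithmic in the accuracy and the conditioning. Deterministic methods need exponentially many queries on the same class. For general smooth functions, learning the scaling costs only a term of lower order in $\varepsilon^{-1}$.

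Assumption (A3) does not cover deep nonglobal minima. Our constants are large, and we have not tested **SLRS** numerically. In Corollary 1, the bound is dominated by its leading term only when $N$ exceeds about $n^6$. We do not know whether the factors $n^3$ and $G/\varepsilon$ in the learning cost are necessary.
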